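# Exact convergence rates of a coderivative-based regularized Newton method under Hölder metric subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine worst-case convergence rates of the coderivative-based positive definite regularized Newton method of Ouyang, Tan and Zhu. The objective is of class $C^{1,1}$ and bounded below, and the regularization is bounded and at least of order $\|\nabla f(x^k)\|^\theta$. Suppose that $f$ is convex near an accumulation point at which $\nabla f$ is Hölder metrically subregular of order $p\in(0,1]$. This point need not be an isolated solution. If $\theta<2p$, the iterates converge. Unless $(p,\theta)=(1,0)$, where convergence is linear, the objective gap is then $O(k^{-(1+p)/(1+\theta-p)})$ and the distance to the stationary set is $O(k^{-p/(1+\theta-p)})$. At an isolated solution the same holds for all $\theta<1+p$. Convex examples attain both exponents and show that the iterates can fail to converge whenever $\theta\ge2p$. Without convexity, for $\theta=0$ and strong subregularity of order $p<1$, we improve the known distance estimate to $O(k^{-p^2/(1-p^2)})$. This exponent is also exact in a sufficiently large fixed dimension.

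**Key Words.** Regularized Newton method; Second-order subdifferential; Hölder metric subregularity; Nonisolated solutions; Worst-case convergence rate

**AMS subject classification:** 90C53; 49J52; 49J53.

## 1 Introduction

Newton's method and its variants are basic tools for the problem

$$\text{minimize } f(x)\ \text{ subject to } x\in\mathbb R^n. \tag{1}$$

To cope with a singular Hessian, the regularized Newton method adds to it a multiple $\rho_kI$ of the identity, often with $\rho_k=c\|\nabla f(x^k)\|$, and performs a line search; see [12]. If $f$ is only of class $C^{1,1}$, the second-order subdifferential $\partial^2f$ can take the place of the Hessian. With a positive definite matrix $B_k$ instead of $I$, the iteration reads

$$-\nabla f(x^k)\in\partial^2f(x^k)(d^k)+\rho_kB_kd^k,\qquad x^{k+1}=x^k+\tau_kd^k. \tag{2}$$

Khanh et al. [10] introduced the generalized regularized Newton method (GRNM), in which $B_k=I$ and $\rho_k=c\|\nabla f(x^k)\|$. For positive semidefinite $\partial^2f$, they proved linear convergence under metric regularity of $\nabla f$, and superlinear convergence under further semismoothness conditions. Shi and Chao [19] allowed general $B_k$ and $\rho_k=c\|\nabla f(x^k)\|^\theta$. Their rates at nonisolated solutions use a higher-order version of the semismooth\* property of [9]. For twice continuously differentiable functions, fast local rates under Hölder error bounds are given in [11, 13].

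Without second-order regularity, uniformly positive definite Newton systems can be treated by the Kurdyka–Łojasiewicz (KL) technique [3, 5, 6, 16]. If the regularization vanishes, however, $d^k$ may become almost orthogonal to the gradient. The KL analysis of a related method in [22] excludes this by assumption. The method of [2] takes another route and selects the regularization by backtracking.

The work closest to ours is that of Ouyang, Tan and Zhu [14]. They derived rates for (2) from Hölder *strong* metric subregularity of order $p$, without semismoothness, in two settings. We obtain the exact exponents in both, with no change to the algorithm and no added assumption. The table lists the exponent $e$ in the bound $O(k^{-e})$.

| Setting | Quantity | Exponent in [14] | Exact exponent |
|---|---|---|---|
| [14, Theorem 3.8]: $\partial^2f$ positive semidefinite, $\rho_k=c\Vert\nabla f(x^k)\Vert$, $p\le1$ | $f(x^k)-f(\bar x)$ | $\frac{p}{2-p}$ | $\frac{1+p}{2-p}$ |
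| | $\Vert x^k-\bar x\Vert$ | $\frac{p^2}{2(2-p)}$ | $\frac{p}{2-p}$ |
| [14, Theorem 3.6]: $f$ possibly nonconvex, uniformly positive definite systems, $p<1$ | $f(x^k)-f(\bar x)$ | $\frac{p}{1-p}$ | $\frac{p}{1-p}$ |
| | $\Vert x^k-\bar x\Vert$ | $\frac{p^2}{2(1-p)}$ | $\frac{p^2}{1-p^2}$ |

For locally convex $f$, we also treat other powers $\theta$ and remove the requirement that the solution be isolated. Subregularity at one accumulation point forces the iterates to converge if $\theta<2p$, and it does not if $\theta\ge2p$. For the GRNM the dividing order is therefore $p=1/2$. One of our examples also shows that metric regularity in [10] cannot be weakened to strong metric subregularity: the GRNM can have $\|x^k-\bar x\|\asymp1/k$ on a convex function whose gradient is both strongly metrically subregular and semismooth at $\bar x$.

Section 2 collects notation and auxiliary facts. Section 3 proves the convergence rates, and Section 4 constructs examples that attain them. Section 5 applies the results to convex composite problems, and Section 6 concludes.

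## 2 Notations and Preliminary Results

We follow the terminology of [18]. The closed ball with center $x$ and radius $r$ is $\mathbb B_r(x)$, and $t_+:=\max\{t,0\}$. For positive sequences, $a_k\asymp b_k$ means that $a_k=O(b_k)$ and $b_k=O(a_k)$. We write $f\in C^{1,1}$ if $\nabla f$ is Lipschitz continuous on $\mathbb R^n$. We denote a Lipschitz constant by $l>0$ and the stationary set by $S:=(\nabla f)^{-1}(0)$. Then

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac l2\|y-x\|^2. \tag{3}$$

The second-order subdifferential of $f$ is the limiting coderivative $\partial^2f(x)(d):=D^*(\nabla f)(x)(d)$. It equals $\{\nabla^2f(x)d\}$ if $f$ is $C^2$ near $x$.

**Definition 2.1.** A mapping $\Phi:\mathbb R^n\rightrightarrows\mathbb R^n$ with $0\in\Phi(\bar x)$ is *Hölder metrically subregular* at $(\bar x,0)$ of order $p>0$ if, for some $\kappa>0$,

$$d(x,\Phi^{-1}(0))\le\kappa\,d(0,\Phi(x))^p\quad\text{for all }x\text{ near }\bar x.$$

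The subregularity is *strong* if, in addition, $\bar x$ is isolated in $\Phi^{-1}(0)$.

For $\Phi=\nabla f$, only $p\le1$ is of interest (cf. [11]). Indeed, $\|\nabla f(x)\|\le l\,d(x,S)$, so an order $p>1$ forces $S$ to contain a neighborhood of $\bar x$. In particular, strong subregularity of order $p>1$ is impossible.

**Definition 2.2** ([3]). Given $\xi\in\mathbb R$, the mapping $\partial^2f(x)$ is *$\xi$-lower-definite* if $\langle z,d\rangle\ge\xi\|d\|^2$ whenever $z\in\partial^2f(x)(d)$.

Let $\mathcal H(x)$ be Clarke's generalized Jacobian of $\nabla f$ at $x$, that is, the convex hull of all limits of Hessians at points tending to $x$. Its elements are symmetric and have norm at most $l$. The gradient is *semismooth* at $\bar x\in S$ if it is directionally differentiable there and $\nabla f(x)-H(x-\bar x)=o(\|x-\bar x\|)$ uniformly in $H\in\mathcal H(x)$.

**Lemma 2.3.** *Let $f\in C^{1,1}$.*

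*(i) Each $z\in\partial^2f(x)(d)$ has the form $z=Hd$ with $H\in\mathcal H(x)$.*

*(ii) The mapping $\partial^2f(x)$ is $\xi$-lower-definite if and only if $H\succeq\xi I$ for all $H\in\mathcal H(x)$. This holds throughout an open convex set if and only if $f-\frac\xi2\|\cdot\|^2$ is convex there.*

**Proof.** By [18, Theorem 9.62], $\operatorname{co}\partial^2f(x)(d)=\{Hd\mid H\in\mathcal H(x)\}$ for every $d$. This gives (i) and the first equivalence in (ii). The second holds because a $C^{1,1}$ function is convex exactly when its Hessian is positive semidefinite wherever it exists. ■

The next two lemmas are standard; see, e.g., [5, 6]. We include their short proofs.

**Lemma 2.4.** *Let $\eta>0$ and $0<\alpha_{k+1}\le\alpha_k-\eta\alpha_k^q$ for all large $k$. If $q=1$, then $\alpha_k\to0$ Q-linearly. If $q>1$, then $\alpha_k=O(k^{-1/(q-1)})$.*

**Proof.** The first case is immediate. In the second, convexity of $t\mapsto t^{1-q}$ gives $\alpha_{k+1}^{1-q}-\alpha_k^{1-q}\ge(q-1)\eta$, and we sum over $k$. ■

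**Lemma 2.5.** *Let $f\in C^{1,1}$ be convex near $\bar x\in S$, and let $\nabla f$ be Hölder metrically subregular at $(\bar x,0)$ of order $p$. Then there are $C,\delta>0$ such that, for all $x\in\mathbb B_\delta(\bar x)$,*

$$f(x)-f(\bar x)\le C\|\nabla f(x)\|^{1+p},\qquad d(x,S)\le C\big(f(x)-f(\bar x)\big)^{\frac p{1+p}}. \tag{4}$$

**Proof.** Choose $\delta$ so that convexity and subregularity hold on $\mathbb B_{2\delta}(\bar x)$. Every stationary point in this ball minimizes $f$ over it. Fix $x\in\mathbb B_\delta(\bar x)$, and put $r:=d(x,S)$ and $\alpha:=f(x)-f(\bar x)$. A point $\hat x\in S$ nearest to $x$ lies in $\mathbb B_{2\delta}(\bar x)$, so

$$\alpha\le\langle\nabla f(x),x-\hat x\rangle\le\kappa\|\nabla f(x)\|^{1+p}.$$

For the second inequality we may assume $r>0$, and then $\alpha>0$. Let $y$ minimize $f+8\alpha r^{-2}\|\cdot-x\|^2$ over $\mathbb B_{r/2}(x)$. Comparison with $x$ gives $\|y-x\|^2\le r^2/8$. Thus $y$ is an interior point and $\|\nabla f(y)\|\le8\alpha/r$. Consequently $r/2\le d(y,S)\le\kappa(8\alpha/r)^p$, which gives the inequality. ■

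The nonconvex example uses the following special cases of two classical theorems.

**Lemma 2.6.** *(i) There are $m\in\mathbb N$ and $K\ge1$ such that, for every $T>0$, some $\Gamma:[0,T]\to\mathbb R^m$ satisfies $\Gamma(0)=0$ and*

$$|t-t'|^{1/2}\le\|\Gamma(t)-\Gamma(t')\|\le K|t-t'|^{1/2}.$$

*(ii) Let $E\subset\mathbb R^n$ be compact, and let $W_0:E\to[0,\infty)$ satisfy $|W_0(y)-W_0(y')|\le C\|y-y'\|^2$. Then $W_0$ has a nonnegative extension $W\in C^{1,1}$ with $\nabla W=0$ on $E$.*

Part (i) is Assouad's embedding theorem [4] for $[0,1]$, followed by rescaling. Part (ii) is Whitney's extension theorem [20, Chapter VI, Theorem 4] for the jet $(W_0,0)$. The extension constructed there is nonnegative because, off $E$, it is a combination of values of $W_0$ with nonnegative weights.

## 3 Convergence rates of the regularized Newton algorithm for $C^{1,1}$ functions

This section derives upper bounds for the following method, which is Algorithm 1 of [14].

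**Algorithm 1.** Choose $x^0\in\mathbb R^n$ and $\sigma,\beta\in(0,1)$. For $k=0,1,\dots$:

1. Stop if $\nabla f(x^k)=0$.
2. Choose a symmetric $B_k\succ0$, a number $\rho_k\ge0$, and $d^k\ne0$ satisfying the inclusion in (2).
3. Let $\tau_k$ be the largest $\tau\in\{1,\beta,\beta^2,\dots\}$ with $f(x^k+\tau d^k)\le f(x^k)+\sigma\tau\langle\nabla f(x^k),d^k\rangle$.
4. Set $x^{k+1}:=x^k+\tau_kd^k$.

We write $g^k:=\nabla f(x^k)$, $s^k:=x^{k+1}-x^k$ and $\Delta_k:=f(x^k)-f(x^{k+1})$. For $\theta\ge0$, consider the following assumption.

**Assumption $(\mathrm A_\theta)$.** The function $f\in C^{1,1}$ is bounded below, and $\partial^2f(x)$ is $\xi$-lower-definite on $\Omega:=\{x\mid f(x)\le f(x^0)\}$ for some $\xi\in\mathbb R$. There are $\lambda_{\min},\lambda_{\max},\zeta>0$ such that

$$\lambda_{\min}I\preceq B_k\preceq\lambda_{\max}I,\qquad\sup_k\rho_k<\infty,\qquad\xi+\rho_k\lambda_{\min}\ge\zeta\|g^k\|^\theta.$$

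**Remark 3.1.** Assumption $(\mathrm A_0)$ is the setting of [14, Theorems 3.4 and 3.6]. If $\xi=0$, the rule $\rho_k=c\|g^k\|^\theta$ is admissible, since (3) gives $\|g^k\|^2\le2l(f(x^0)-\inf f)$. Its case $\theta=1$ is the setting of [14, Theorem 3.8]. By [14, Lemma 3.2], a direction $d^k$ exists and the line search terminates whenever $g^k\neq0$ and $\xi+\rho_k\lambda_{\min}>0$. Thus the algorithm is well defined under $(\mathrm A_\theta)$.

The next lemma uses the symmetric matrix supplied by Lemma 2.3 to apply the classical bound on the descent angle in terms of the condition number. For $\theta=1$ it gives a decrease of order $\|g^k\|^3$, where [14] has $\|g^k\|^4$.

**Lemma 3.2.** *Under $(\mathrm A_\theta)$, there is $a>0$ such that every iteration satisfies*

$$\Delta_k\ge a\|g^k\|^{2+\theta},\qquad\Delta_k\ge a\|g^k\|^{1+\theta/2}\|s^k\|,\qquad\Delta_k\ge a\|g^k\|^\theta\|s^k\|^2. \tag{5}$$

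**Proof.** Put $\mu_k:=\zeta\|g^k\|^\theta$ and $\Lambda:=l+\lambda_{\max}\sup_k\rho_k$. By Lemma 2.3, $M_kd^k=-g^k$ for a symmetric matrix $M_k$ with $\mu_kI\preceq M_k\preceq\Lambda I$. The number

$$\omega_k:=-\langle g^k,d^k\rangle=\langle M_kd^k,d^k\rangle=\langle M_k^{-1}g^k,g^k\rangle$$

therefore satisfies

$$\omega_k\ge\mu_k\|d^k\|^2,\qquad\omega_k\ge\frac{\|g^k\|^2}\Lambda,\qquad\omega_k^2\ge\frac{\mu_k}\Lambda\|g^k\|^2\|d^k\|^2. \tag{6}$$

Since $\Delta_k\ge\sigma\tau_k\omega_k$ and $\tau_k\le1$, the second and third inequalities in (5) follow.

If $\tau_k=1$, then $\Delta_k\ge\sigma\|g^k\|^2/\Lambda\ge\sigma\mu_k\|g^k\|^2/\Lambda^2$. Otherwise the step size $\tau_k/\beta$ was rejected, and (3) yields $\tau_k\ge2\beta(1-\sigma)\omega_k/(l\|d^k\|^2)$. By (6),

$$\Delta_k\ge\frac{2\sigma\beta(1-\sigma)}{l\Lambda}\,\mu_k\|g^k\|^2.$$

This proves the first inequality in both cases. ■

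Suppose that the sequence is infinite and has an accumulation point $\bar x$. By (5), $g^k\to0$, so $\bar x\in S$. The numbers $\alpha_k:=f(x^k)-f(\bar x)$ are positive and decrease to zero. Summing the first inequality in (5) from $\lfloor k/2\rfloor$ to $k$ gives

$$\min_{j\le k}\|g^j\|^{2+\theta}\le\frac{2\alpha_{\lfloor k/2\rfloor}}{ak}. \tag{7}$$

We can now state the main convergence theorem.

**Theorem 3.3.** *Let $(\mathrm A_\theta)$ hold, and let Algorithm 1 generate an infinite sequence with an accumulation point $\bar x$. Suppose that $f$ is convex near $\bar x$, which is automatic if $\xi\ge0$. Let $\nabla f$ be Hölder metrically subregular at $(\bar x,0)$ of order $p\in(0,1]$, and assume one of the following:*

*(a) $\theta<2p$;*

*(b) the subregularity is strong, and either $\theta<1+p$ or $f$ is convex on $\mathbb R^n$.*

*Then $x^k\to\bar x$. With $D:=1+\theta-p$, the following assertions hold.*

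*(i) If $D=0$, then $\{f(x^k)\}$ converges at least Q-linearly, and $\{x^k\}$ and $\{g^k\}$ converge at least R-linearly.*

*(ii) If $D>0$, then*

$$f(x^k)-f(\bar x)=O\big(k^{-\frac{1+p}D}\big),\qquad d(x^k,S)=O\big(k^{-\frac pD}\big),\qquad\min_{j\le k}\|g^j\|=O\big(k^{-\frac1D}\big),$$

*and $\|g^k\|=O(k^{-(1+p)/(2D)})$. Moreover,*

$$\|x^k-\bar x\|=O\big(k^{-\frac{p-\theta/2}D}\big)\ \text{ under (a)},\qquad\|x^k-\bar x\|=O\big(k^{-\frac pD}\big)\ \text{ under (b)}.$$

**Proof.** Since $f(\bar x)<f(x^0)$, the set $\Omega$ contains a ball around $\bar x$. If $\xi\ge0$, Lemma 2.3 shows that $f$ is convex on that ball. Let $\delta$ be as in Lemma 2.5. The proof consists of three claims.

**Claim 1:** *Under (a), $x^k\to\bar x$ and $\|x^k-\bar x\|=O(\alpha_k^\nu)$, where $\nu:=\frac{p-\theta/2}{1+p}\in(0,1)$.*

We use Łojasiewicz's length argument, as in [1, 5]. If $x^k\in\mathbb B_\delta(\bar x)$, then (4), the second inequality in (5), and concavity of $t\mapsto t^\nu$ give

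$$\|s^k\|\le\frac{\Delta_k}{a\|g^k\|^{1+\theta/2}}\le C_1\alpha_k^{\nu-1}(\alpha_k-\alpha_{k+1})\le\frac{C_1}\nu\big(\alpha_k^\nu-\alpha_{k+1}^\nu\big), \tag{8}$$

with $C_1$ independent of $k$. Choose $k_1$ with $\|x^{k_1}-\bar x\|+C_1\alpha_{k_1}^\nu/\nu\le\delta$. By induction and (8), all later iterates lie in $\mathbb B_\delta(\bar x)$. Hence $\sum_{j\ge k}\|s^j\|\le C_1\alpha_k^\nu/\nu$ for $k\ge k_1$, and the claim follows.

**Claim 2:** *Under (b), $x^k\to\bar x$ and $\|x^k-\bar x\|=d(x^k,S)$ for large $k$.*

Shrink $\delta$ so that $d(x,S)=\|x-\bar x\|$ on $\mathbb B_\delta(\bar x)$. If $f$ is convex, then $\bar x$ is its only minimizer. Its sublevel sets are thus bounded, and $\alpha_k\to0$ implies $x^k\to\bar x$.

Now let $\theta<1+p$. If $x^k\in\mathbb B_\delta(\bar x)$, then (4) and the third inequality in (5) give

$$\|x^{k+1}-\bar x\|\le\|x^k-\bar x\|+\|s^k\|\le C_2\Big(\alpha_k^{\frac p{1+p}}+\alpha_k^{\frac{1+p-\theta}{2(1+p)}}\Big).$$

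The right-hand side tends to zero. After a sufficiently late visit to the ball, the sequence therefore stays there and converges to $\bar x$.

**Claim 3:** *The rates in (i) and (ii) hold.*

By (4) and the first inequality in (5), there is $\eta>0$ such that

$$\alpha_{k+1}\le\alpha_k-\eta\,\alpha_k^{\frac{2+\theta}{1+p}}\quad\text{for all large }k.$$

The exponent equals $1+D/(1+p)$, so Lemma 2.4 gives the rates for $\alpha_k$. The rates for $d(x^k,S)$ and $\min_{j\le k}\|g^j\|$ follow from (4) and (7). Those for $\|x^k-\bar x\|$ follow from Claims 1 and 2.

Finally, $\bar x$ is a local minimizer and $x^k-g^k/l\to\bar x$. For large $k$, (3) thus gives

$$f(\bar x)\le f(x^k-g^k/l)\le f(x^k)-\frac{\|g^k\|^2}{2l}.$$

Hence $\|g^k\|^2\le2l\alpha_k$, which gives the remaining rate. ■

**Remark 3.4.** The hypotheses of [14, Theorem 3.8] imply (b) with $\theta=1$, so each sublinear exponent in that theorem is strictly improved. For $\theta=0$, the upper bounds of Theorem 3.3 also follow from the known KL theory [3, 5, 6]. The new upper bounds are those for $\theta>0$.

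Without convexity, the first inequality in (4) can fail. A bound like the second one nevertheless holds along the iterates, and this improves [14, Theorem 3.6].

**Theorem 3.5.** *Let $(\mathrm A_0)$ hold, and let Algorithm 1 generate an infinite sequence with an accumulation point $\bar x$. Suppose that $\nabla f$ is Hölder strongly metrically subregular at $(\bar x,0)$ of order $p\in(0,1)$. Then*

$$f(x^k)-f(\bar x)=O\big(k^{-\frac p{1-p}}\big),\qquad\|g^k\|=O\big(k^{-\frac p{2(1-p)}}\big), \tag{9}$$

$$\|x^k-\bar x\|=O\big(k^{-\frac{p^2}{1-p^2}}\big),\qquad\min_{j\le k}\|g^j\|=O\big(k^{-\frac1{2(1-p)}}\big). \tag{10}$$

**Proof.** The bounds (9) are due to [14], and we recall the argument. Put $r_k:=\|x^k-\bar x\|$. By (5), $s^k\to0$ and $g^k\to0$. For $x^k$ in a fixed ball around $\bar x$ we have $r_{k+1}\le\kappa\|g^k\|^p+\|s^k\|$, so $r_k\to0$. By (3), $\alpha_k\le\frac l2\kappa^2\|g^k\|^{2p}$ for large $k$. Now (5) and Lemma 2.4 with $q=1/p$ give (9).

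The second bound in (10) follows from (7). For the first, convexity of $t\mapsto t^{1+1/p}$ and (5) give, for large $j$,

$$r_j^{1+1/p}-r_{j+1}^{1+1/p}\le\big(1+\tfrac1p\big)r_j^{1/p}\|s^j\|\le\big(1+\tfrac1p\big)\kappa^{1/p}\|g^j\|\|s^j\|\le C_3\Delta_j.$$

Summing over $j\ge k$ yields $r_k^{1+1/p}\le C_3\alpha_k$, and (9) completes the proof. ■

## 4 Sharpness of the convergence rates

In this section we prescribe a trajectory and then build a function on which Algorithm 1 follows it. This strategy is familiar from worst-case examples for Newton-type methods [8] and from counterexamples in smooth convex optimization [7]. Our examples use $B_k=I$ and are $C^2$ near each iterate, so the algorithm has no freedom in choosing $d^k$.

The first lemma changes the Hessians along a sequence while keeping the values and gradients there. It uses the standard logarithmic cutoff.

**Lemma 4.1.** *Let $F\in C^{1,1}$, and let $F-\frac\xi2\|\cdot\|^2$ be convex. Suppose that, for each $k$, the function $F$ is $C^2$ near a point $x^k$ with*

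$$\inf_{j\ne k}\|x^j-x^k\|>0,\qquad\nabla F(x^k)\ne0,\qquad\nabla^2F(x^k)\succ\xi I.$$

*Let $\{H_k\}$ be a bounded sequence of symmetric matrices with $H_k\succ\xi I$, and let $\eta_k>0$. Then there are disjoint closed balls $V_k$, with centers $x^k$ and radii at most $\eta_k$, and a function $f\in C^{1,1}$ such that:*

*(i) $f-\frac\xi2\|\cdot\|^2$ is convex, $f=F$ outside $\bigcup_kV_k$, and $\|\nabla f-\nabla F\|\le\frac12\|\nabla F\|$ everywhere;*

*(ii) $f(x^k)=F(x^k)$, $\nabla f(x^k)=\nabla F(x^k)$ and $\nabla^2f(x^k)=H_k$;*

*(iii) $f$ is $C^2$ near $V_k$. On $V_k$, we have $\|\nabla f-\nabla F\|\le\eta_k$, and $\nabla^2f$ lies within $\eta_k$ of the segment joining $\nabla^2F(x^k)$ and $H_k$.*

**Proof.** Decrease $\eta_k$ so that $\eta_k\le\min\{2^{-k},\frac14\|\nabla F(x^k)\|\}$ and both $\nabla^2F(x^k)$ and $H_k$ are $\succeq(\xi+\eta_k)I$. Put $E_k:=H_k-\nabla^2F(x^k)$. Choose $r_k>0$ with

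$$r_k(\|E_k\|+1)\le\eta_k,\qquad3r_k<\inf_{j\ne k}\|x^j-x^k\|.$$

Take $r_k$ so small that, in addition, $F$ is $C^2$ near $V_k:=\mathbb B_{r_k}(x^k)$, and $\|\nabla F\|\ge2\eta_k$ and $\|\nabla^2F-\nabla^2F(x^k)\|\le\eta_k/2$ on $V_k$. Each $V_k$ has positive distance from the union of the other balls.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. With $z:=x-x^k$ and $\epsilon_k\in(0,1)$, set

$$\chi_k(x):=\chi\big(\epsilon_k\ln(\|z\|/r_k)\big),\qquad Q_k(x):=\tfrac12\chi_k(x)\langle E_kz,z\rangle,$$

where $\chi_k(x^k):=1$. The function $Q_k$ is smooth and supported in the interior of $V_k$. We have $\|z\|\|\nabla\chi_k\|+\|z\|^2\|\nabla^2\chi_k\|\le C\epsilon_k$, with $C$ depending only on $\chi$. We can therefore choose $\epsilon_k$ so that

$$\|\nabla^2Q_k-\chi_kE_k\|\le\eta_k/2.$$

Then $\|\nabla^2Q_k\|\le\|E_k\|+1$, and integration from $x^k$ gives $\|\nabla Q_k\|\le\eta_k$ and $|Q_k|\le\eta_k$.

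Let $f:=F+\sum_kQ_k$. The partial sums converge uniformly together with their gradients. Since the supports are disjoint, these gradients have a common Lipschitz constant. Hence $f\in C^{1,1}$, and the estimates above give (ii), (iii) and the last two statements in (i).

After $\frac\xi2\|\cdot\|^2$ is subtracted, each partial sum is locally convex: this follows from (iii) inside the modified balls and from the hypothesis on $F$ outside the supports. It is therefore convex, and so is the limit. ■

By (i), the functions $f$ and $F$ have the same stationary set, and their gradients have the same subregularity properties. We now show that the rates and the threshold $\theta<2p$ in Theorem 3.3 are exact.

**Theorem 4.2.** *Let $p\in(0,1]$ and $\theta\ge0$ satisfy $D:=1+\theta-p>0$. Fix any $c>0$ and $\sigma,\beta\in(0,1)$, and use $B_k=I$ and $\rho_k=c\|g^k\|^\theta$ in Algorithm 1. For each $n\in\{2,3\}$ there are a convex $f\in C^{1,1}$ on $\mathbb R^n$ and a starting point such that $\nabla f$ is Hölder metrically subregular of order $p$ at every point of $S\times\{0\}$, and*

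$$f(x^k)-\min f\asymp k^{-\frac{1+p}D},\qquad d(x^k,S)\asymp k^{-\frac pD},\qquad\|g^k\|\asymp k^{-\frac1D}. \tag{11}$$

*Moreover:*

*(i) If $n=2$, then $S=\{0\}$. If also $p=1$, then $\nabla f$ is semismooth at $0$ and is differentiable there with a positive definite Jacobian.*

*(ii) If $n=3$ and $\theta<2p$, then $x^k\to0$ and $\|x^k\|\asymp k^{-(p-\theta/2)/D}$.*

*(iii) If $n=3$ and $\theta\ge2p$, then $\{x^k\}$ is bounded and its accumulation points fill a nondegenerate segment.*

**Proof.** Replacing $f$ by $\lambda f(\cdot/\lambda)$, $c$ by $c/\lambda$ and $x^0$ by $\lambda x^0$ multiplies all iterates by $\lambda>0$. It therefore suffices to treat one value of $c$, which we may take as small as we wish. We index the iterates by $k\ge k_0$ with $k_0$ large; this shift does not affect the asserted orders.

For $\varrho\ge1$, define the convex $C^{1,1}$ function

$$\phi_\varrho(t):=\int_0^{t_+}\min\{z^\varrho,1\}\,dz.$$

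Put $M:=(2+\theta)/p$ and

$$\psi(u,w):=\int_0^1\phi_M\big(u+t(w-2)\big)\,dt,$$

$$F(u,v,w):=\phi_{1/p}(|u|)+\tfrac12v^2+\tfrac12(|w|-2)_+^2+\psi(u,w).$$

For $n=2$, omit the coordinate $w$ and the last two terms of $F$ throughout.

The function $F$ is convex, nonnegative and of class $C^{1,1}$. Its zero set is $S=\{0\}^2\times[-2,2]$ if $n=3$, and $S=\{0\}$ if $n=2$. Where $d(x,S)\le1$, we have $F(x)\ge c_0\,d(x,S)^{1+1/p}$ for some $c_0>0$. Convexity gives $F(x)\le\|\nabla F(x)\|\,d(x,S)$, so $\nabla F$ is subregular of order $p$ at each point of $S\times\{0\}$.

In the region $0<u<\frac12$, $|w|<\frac32$, direct integration gives

$$\psi(u,w)=\frac{u^{M+2}}{(M+1)(M+2)(2-w)}. \tag{12}$$

In this region $F$ is smooth and $\nabla^2F\succ0$. Indeed, the first two terms of $F$ have a positive definite Hessian in $(u,v)$, while $\nabla^2\psi\succeq0$ and $\psi_{ww}>0$.

We next define the trajectory. Put $\gamma_k:=k^{-1/D}$ and $\delta_k:=\gamma_k^{1+\theta/2}$. Note that $\sum_k\delta_k<\infty$ exactly when $\theta<2p$. Choose $A>0$ so that

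$$\beta(1-\sigma)<q:=\frac{2A^2}{p/D+2A^2}<1-\sigma. \tag{13}$$

Let $x^k:=(u_k,v_k,w_k)$, where

$$u_k:=\gamma_k^p,\qquad v_k:=(-1)^kA\delta_k,\qquad w_k:=\begin{cases}\sum_{j\ge k}\delta_j&\text{if }\theta<2p,\\ \sin\big(\sum_{j=1}^{k-1}\delta_j\big)&\text{if }\theta\ge2p.\end{cases}$$

Write $s^k:=x^{k+1}-x^k$, $g^k:=\nabla F(x^k)$ and $\pi_k:=-\langle g^k,s^k\rangle$.

**Claim 1:** *We have*

$$\|g^k\|\asymp\gamma_k,\qquad\|s^k\|\asymp\delta_k,\qquad\pi_k\asymp\delta_k^2. \tag{14}$$

*For large $k$, the function $R_k(t):=F(x^k+ts^k)-F(x^k)+\sigma t\pi_k$ satisfies $R_k(1)<0<R_k(1/\beta)$.*

Since $p+D=1+\theta$,

$$u_k-u_{k+1}=\big(\tfrac pD+o(1)\big)\gamma_k^{1+\theta},\qquad v_{k+1}-v_k=-(2+o(1))v_k,\qquad|w_{k+1}-w_k|\le\delta_k.$$

Uniformly on the segment from $x^k$ to $x^k+s^k/\beta$, we have $u/u_k\to1$, and $|w|<\frac32$ for large $k$. On this segment, therefore, $\phi_{1/p}'(u)=(1+o(1))\gamma_k$, and (12) gives $\|\nabla\psi\|=O(u_k^{M+1})=o(\delta_k^2)$. It follows that

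$$g^k=(\gamma_k,v_k,0)+o(\delta_k^2),\qquad\pi_k=\big(\tfrac pD+2A^2+o(1)\big)\delta_k^2.$$

As $\gamma_k^{1+\theta}\le\delta_k\le\gamma_k$, this proves (14). For $t\in\{1,1/\beta\}$, the same estimates give

$$F(x^k+ts^k)-F(x^k)+t\pi_k=\big(2A^2t^2+o(1)\big)\delta_k^2.$$

Thus $R_k(t)=t\pi_k\big(tq-(1-\sigma)+o(1)\big)$, and (13) proves the claim. We now fix $k_0\ge2$ so that all these properties hold for $k\ge k_0$.

**Claim 2:** *If $c$ is small, there are integers $m_k\ge0$ and symmetric matrices $0\prec H_k\preceq I$ such that $d^k:=\beta^{-m_k}s^k$ solves $(H_k+\rho_kI)d^k=-g^k$.*

The trajectory does not depend on $c$. By (14), for small $c$ we have $2\rho_k\|s^k\|^2\le\pi_k$ for all $k\ge k_0$. Let $m_k\ge0$ be the largest integer with

$$2\rho_k\beta^{-m_k}\|s^k\|^2\le\pi_k, \tag{15}$$

and put $z^k:=-g^k-\rho_kd^k$. Inequality (15) says that $\rho_k\|d^k\|^2\le-\frac12\langle g^k,d^k\rangle$. Hence $\|z^k\|\le\|g^k\|$ and, by maximality of $m_k$,

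$$\langle z^k,d^k\rangle\ge\tfrac12\beta^{-m_k}\pi_k\ge\frac{\beta\pi_k^2}{4\rho_k\|s^k\|^2}.$$

Consequently

$$0<\nu_k:=\frac{\|z^k\|^2}{\langle z^k,d^k\rangle}\le\frac{4c}\beta\cdot\frac{\|g^k\|^{2+\theta}\|s^k\|^2}{\pi_k^2}.$$

The last fraction is bounded by (14), so $\nu_k\le\frac12$ for all $k$ when $c$ is small. With $\hat z:=z^k/\|z^k\|$ and $\hat d:=d^k/\|d^k\|$, define

$$H_k:=\nu_k\hat z\hat z^{T}+(1-\nu_k)\big(I-\hat d\hat d^{T}\big). \tag{16}$$

This is a convex combination of two orthogonal projections. Their kernels intersect trivially because $\langle z^k,d^k\rangle>0$. Thus $0\prec H_k\preceq I$. Also $H_kd^k=z^k$, as required.

**Claim 3:** *Algorithm 1 generates $\{x^k\}$ for a convex function $f$ with the stated subregularity.*

The first coordinates of the trial points $x^j+s^j/\beta$ tend to zero. We can therefore choose $0<\eta_k\le u_k/k$ so that $\mathbb B_{\eta_k}(x^k)\setminus\{x^k\}$ contains no trial point. These balls do not meet $S$. Apply Lemma 4.1 with $\xi=0$. The resulting convex function $f$ has minimum value $0$, stationary set $S$ and the required subregularity. It agrees with $F$ at all iterates and all trial points.

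At $x^k$, the only solution of (2) is $d^k$. The convex function

$$t\mapsto f(x^k+ts^k)-f(x^k)+\sigma t\pi_k$$

is negative at $t=1$ and positive at $t=1/\beta$. It is therefore positive for all $t\ge1/\beta$. The line search rejects every $\beta^j$ with $0\le j<m_k$ and accepts $\beta^{m_k}$, so the next iterate is $x^{k+1}$.

**Claim 4:** *Assertions (11) and (i)–(iii) hold.*

We have $F(x^k)\asymp\gamma_k^{1+p}$ and $d(x^k,S)\asymp\gamma_k^p$. Together with (14), this proves (11). If $\theta<2p$, then $\|x^k\|\asymp w_k\asymp k^{-(p-\theta/2)/D}$, which is (ii). If $\theta\ge2p$, then $\delta_k\to0$ and $\sum_k\delta_k=\infty$. Every point of $[-1,1]$ is then an accumulation point of $\{w_k\}$, which gives (iii).

It remains to consider $n=2$ and $p=1$. Then $\theta>0$ and $F=\frac12\|\cdot\|^2$ near $0$. Let $e_1,e_2$ be the coordinate vectors. Since $\gamma_k^{1+\theta}=o(\delta_k)$ and $\delta_k=o(\gamma_k)$, we have $x^k/\|x^k\|\to e_1$ and $\hat d\hat d^T\to e_2e_2^T$. By (15), $\rho_k\|d^k\|=O(\delta_k)$, so $\hat z\to-e_1$. Hence (16) gives $H_k\to e_1e_1^T$.

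It follows that $(H_k-I)x=o(\|x\|)$ uniformly for $x\in V_k$ as $k\to\infty$. The balls $V_k$ accumulate only at $0$, so $f$ is $C^2$ on a punctured neighborhood of $0$. Lemma 4.1(iii) and $\eta_k\le u_k/k$ now give

$$\nabla f(x)=x+o(\|x\|),\qquad\nabla^2f(x)x=x+o(\|x\|)\qquad\text{as }x\to0.$$

This proves (i). ■

**Remark 4.3.** Take $\theta=1$, which is the GRNM. For $p=1$, part (i) gives a convex function with a semismooth, strongly metrically subregular gradient on which $\|x^k-\bar x\|\asymp1/k$. For $p\le\frac12$, part (iii) shows that the iterates need not converge. No fixed choice of $c$, $\sigma$ and $\beta$ prevents either behavior.

We turn to Theorem 3.5. Its exponents are smaller than the convex ones, and the next result shows that this loss is real even at a unique minimizer. The trajectory follows a fractal arc. This idea comes from Whitney's example of a function that is not constant on a connected set of critical points [21].

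**Theorem 4.4.** *There is $n\in\mathbb N$ with the following property. For each $p\in(0,1)$ there are $f\in C^{1,1}$ on $\mathbb R^n$, numbers $\rho,c_1>0$ and a starting point such that:*

*(i) The origin is the only stationary point and the global minimizer of $f$, with $f(0)=0$. The gradient is Hölder strongly metrically subregular at $(0,0)$ of order $p$.*

*(ii) For all $\sigma,\beta\in(0,1)$, Algorithm 1 with $B_k=I$ and $\rho_k=\rho$ satisfies $(\mathrm A_0)$, takes unit steps and converges to $0$.*

*(iii) For all $k\ge1$, we have $f(x^k)\ge c_1k^{-\frac p{1-p}}$ and $\|g^k\|\ge c_1k^{-\frac1{2(1-p)}}$. For infinitely many $k$,*

$$\|g^k\|\ge c_1k^{-\frac p{2(1-p)}},\qquad\|x^k\|\ge c_1k^{-\frac{p^2}{1-p^2}}.$$

*Thus none of the four bounds in Theorem 3.5 holds with $o$ in place of $O$.*

**Proof.** Let $m$ and $K$ be as in Lemma 2.6(i), and put $n:=m+2$ and $b:=p/(1-p)$. We index the iterates from $k=1$; shifting the index only changes $c_1$.

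We first choose the step lengths. For $N\in\{4,4^2,\dots\}$, put

$$G_N:=N^{-\frac b{1+p}},\qquad T_N:=\big\lceil N^{\frac p{1+p}}\big\rceil,\qquad J_N:=[N-T_N,N+T_N].$$

Since $T_N\le N/2$, the intervals $J_N$ are disjoint. The identity $b-p=bp$ gives

$$G_N^p\le G_NT_N\le2G_N^p,\qquad G_N^2T_N\le2N^{-b}. \tag{17}$$

Define positive numbers $q_k$, $\gamma_k$ and $a_k$ by

$$q_k:=k^{-b-1}+\sum_N\big(G_N^2\mathbf 1_{J_N}(k)+N^{-b}\mathbf 1_{\{N\}}(k)\big),\qquad\gamma_k^2:=\sum_{i\ge k}2^{k-i}q_i,\qquad a_k:=\sum_{j\ge k}\gamma_j^2.$$

By (17), each $N$ contributes at most $7N^{-b}$ to $\sum_iq_i$. Only those $N$ with $N\ge2k/3$ contribute to $\sum_{i\ge k}q_i$. This tail is therefore of order $k^{-b}$, and $a_k$ lies between the tail and twice the tail. Hence

$$a_k\asymp k^{-b},\qquad\gamma_k^2\ge q_k,\qquad\gamma_{k+1}^2\le2\gamma_k^2. \tag{18}$$

Let $v_k:=G_N(T_N-|k-N|)$ for $k\in J_N$, and $v_k:=0$ outside these intervals. Then $|v_{k+1}-v_k|\le\gamma_k$ and $0\le v_k\le2\gamma_k^p$. Also $a_k^{1/2}=O(\gamma_k^p)$, because $p(b+1)=b$. Take $\Gamma$ from Lemma 2.6(i) with $T=a_1$, and set

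$$y^k:=(\Gamma(a_k),v_k)\in\mathbb R^{m+1},\qquad e^k:=y^{k+1}-y^k.$$

These points satisfy

$$\gamma_k\le\|e^k\|\le2K\gamma_k,\qquad0<\|y^k\|=O(\gamma_k^p). \tag{19}$$

Put $\varepsilon:=1/(16K^2)$.

**Claim 1:** *There are $h\in C^{1,1}$ on $\mathbb R^{m+1}$ and $L>0$ such that $0\le h(y)\le L\|y\|^2$, and $h(y)=a_k-\varepsilon\langle e^k,y-y^k\rangle$ near each $y^k$.*

Set $y^\infty:=0$ and $a_\infty:=\gamma_\infty:=0$. For $k\le\infty$, let $U_k$ be the closed ball with center $y^k$ and radius $\gamma_k/8$. For $k<j\le\infty$, (18) gives

$$\|y^k-y^j\|^2\ge a_k-a_j\ge\tfrac12\max\{\gamma_k,\gamma_j\}^2.$$

Thus $\|y-y'\|\ge\frac12\|y^k-y^j\|$ for $y\in U_k$ and $y'\in U_j$. In particular the balls are disjoint, and $a_k-a_j\le4\|y-y'\|^2$. Their union is compact. By Lemma 2.6(ii), some nonnegative $W\in C^{1,1}$ equals $a_k$ on each $U_k$ and has zero gradient there.

Fix a smooth $\omega:\mathbb R^{m+1}\to[0,1]$ that equals $1$ near $0$ and is supported in the open ball of radius $1/8$. Define

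$$h(y):=W(y)-\varepsilon\sum_{k\ge1}\omega\Big(\frac{y-y^k}{\gamma_k}\Big)\langle e^k,y-y^k\rangle.$$

The summands have disjoint supports. By (19), their gradients are $O(\gamma_k)$ and their Hessians are uniformly bounded. Hence $h\in C^{1,1}$, $h(0)=0$ and $\nabla h(0)=0$, which gives the upper bound on $h$. On $U_k$, the subtracted term is at most $\gamma_k^2\le a_k$, so $h\ge0$.

The function $h$ may have many stationary points. We use one more coordinate to remove them. For $x=(y,t)\ne0$, put

$$r:=\|x\|,\qquad\vartheta:=t/r,\qquad P(x):=(2+\vartheta)\phi(r),$$

where $\phi:=\phi_{1/p}$ is as in the proof of Theorem 4.2. For $y\ne0$, put $\Pi(x):=ry/\|y\|$. Let $\chi_1,\chi_2:\mathbb R\to[0,1]$ be smooth and nondecreasing, rising from $0$ to $1$ on $[-\frac12,-\frac14]$ and on $[\frac14,\frac12]$, respectively. For $\mu>0$, define $F(0):=P(0):=0$ and

$$F(x):=\mu P(x)+\big(\chi_1(\vartheta)-\chi_2(\vartheta)\big)h(\Pi(x))+L\chi_2(\vartheta)r^2,$$

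where the middle term is zero for $|\vartheta|\ge\frac12$.

**Claim 2:** *We have $F\in C^{1,1}$. For $x\neq0$, $F(x)\ge\mu\phi(r)$ and $\|\nabla F(x)\|\ge\mu\phi(r)/(2r)$.*

By homogeneity, the derivatives of order $j$ of $\vartheta$ are $O(r^{-j})$, and those of $\Pi$ are $O(r^{1-j})$ where $|\vartheta|\le\frac12$. The $C^{1,1}$ functions $h$ and $\phi$ vanish at zero together with their gradients. By the product and chain rules, $\nabla F$ is $O(r)$ and is locally Lipschitz away from $0$ with a uniform constant. Hence $F\in C^{1,1}$. The lower bound on $F$ holds because $h\ge0$ and $\chi_1\ge\chi_2$.

If $|\vartheta|\ge\frac12$, the radial derivative of $F$ is at least $\mu\phi'(r)\ge\mu\phi(r)/r$. If $|\vartheta|<\frac12$, vary $\vartheta$ while keeping $r$ and $y/\|y\|$ fixed. Then $\Pi(x)$ stays fixed, $x$ moves with speed $r/\sqrt{1-\vartheta^2}\le2r$, and

$$\frac{\partial F}{\partial\vartheta}=\mu\phi(r)+\chi_1'(\vartheta)h(\Pi(x))+\chi_2'(\vartheta)\big(Lr^2-h(\Pi(x))\big)\ge\mu\phi(r).$$

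This proves the claim. Since $\phi(r)/r=\frac p{1+p}r^{1/p}$ for $0<r\le1$, the gradient $\nabla F$ is strongly subregular at $(0,0)$ of order $p$.

Now put $x^k:=(y^k,0)$, $s^k:=(e^k,0)$ and $g^k:=\nabla F(x^k)$.

**Claim 3:** *For small $\mu$, there are $\rho>0$ and a modification $f$ of $F$ for which Algorithm 1 generates $\{x^k\}$ and (i)–(iii) hold.*

Near $x^k$, the function $F$ is smooth and $\Pi(y,t)=y+O(t^2)$. Therefore

$$F(x^k)=a_k+\mu P(x^k),\qquad g^k=-\varepsilon s^k+\mu\nabla P(x^k).$$

We have $\|\nabla P(x)\|\le4\|x\|^{1/p}$. By (18) and (19), this is $O(\gamma_k)$ on the segment from $x^k$ to $x^{k+1}$. Fix $\mu$ so small that, for all $k$,

$$\|g^k+\varepsilon s^k\|\le\tfrac\varepsilon2\|s^k\|,\qquad F(x^k)-F(x^{k+1})\ge\tfrac12\gamma_k^2. \tag{20}$$

By (19), (20) and the choice of $\varepsilon$,

$$\tfrac\varepsilon2\|s^k\|^2\le-\langle g^k,s^k\rangle\le2\varepsilon\|s^k\|^2\le F(x^k)-F(x^{k+1}). \tag{21}$$

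Put $z^k:=-g^k-\frac\varepsilon4s^k$. Then $\langle z^k,s^k\rangle\ge\frac\varepsilon4\|s^k\|^2$ and $\|z^k\|\le2\varepsilon\|s^k\|$. The matrices

$$M_k:=\tfrac\varepsilon4I+\frac{z^k(z^k)^T}{\langle z^k,s^k\rangle}$$

are therefore bounded, and $M_ks^k=-g^k$. Let $L_1$ be a Lipschitz constant of $\nabla F$, and set

$$\xi:=-L_1-1,\qquad\rho:=-\xi+\tfrac\varepsilon8,\qquad H_k:=M_k-\rho I\succ\xi I.$$

Apply Lemma 4.1 with $\eta_k=\|x^k\|/2$. The resulting function $f$ is coercive, has $f(0)=0$, and has no stationary point other than $0$. It inherits the strong subregularity of $F$, so (i) holds.

By Lemma 2.3, Assumption $(\mathrm A_0)$ holds with $\zeta=\varepsilon/8$. At $x^k$, the only solution of (2) is $s^k$. By (21), the unit step is accepted for every $\sigma\in(0,1)$. This proves (ii).

Finally, $f(x^k)\ge a_k$ and $\|g^k\|\ge\frac\varepsilon2\gamma_k\ge\frac\varepsilon2k^{-(b+1)/2}$ for all $k$. At the indices $k=N$, (17) and (18) give

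$$\|g^N\|\ge\tfrac\varepsilon2N^{-b/2},\qquad\|x^N\|\ge v_N\ge G_N^p=N^{-\frac{p^2}{1-p^2}}.$$

This proves (iii). ■

## 5 Application in composite optimization

Consider the convex composite problem

$$\text{minimize } f(x):=\tfrac12\langle Ax,x\rangle+\langle b,x\rangle+\psi(x),\qquad x\in\mathbb R^n, \tag{22}$$

where $A\succeq0$ is symmetric and $\psi$ is proper, lower semicontinuous and convex. Choose $\gamma>0$ with $B:=I-\gamma A\succ0$, and put $T(x):=\operatorname{Prox}_{\gamma\psi}(x-\gamma(Ax+b))$. The forward–backward envelope $f_\gamma$ of Patrinos and Bemporad [15] is a convex $C^{1,1}$ function with

$$\nabla f_\gamma(x)=\gamma^{-1}B(x-T(x)),\qquad(\nabla f_\gamma)^{-1}(0)=\operatorname{argmin}f;$$

see also [14, Lemma 5.1]. The rates in [14, Theorem 5.4] require an isolated solution of (22). Theorem 3.3 removes this requirement.

**Corollary 5.1.** *Suppose that $S=\operatorname{argmin}f$ is nonempty and bounded, and that $\partial f$ is Hölder metrically subregular of order $p\in(0,1]$ at every point of $S\times\{0\}$. Apply Algorithm 1 to $f_\gamma$ with $B_k=B$ and $\rho_k=c\|\nabla f_\gamma(x^k)\|^\theta$, where $c>0$ and $0\le\theta<2p$. Then the algorithm either stops at a solution of (22), or converges to one at the rates given by Theorem 3.3 for $f_\gamma$ under (a).*

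**Proof.** Assumption $(\mathrm A_\theta)$ holds for $f_\gamma$ with $\xi=0$. The sublevel sets of $f_\gamma$ are bounded, so an infinite sequence has an accumulation point $\bar x\in S$.

The optimality condition defining $T(x)$ gives $\nabla f_\gamma(x)\in\partial f(T(x))$. The mapping $T$ is continuous and fixes $\bar x$. For $x$ near $\bar x$ we also have $\|\nabla f_\gamma(x)\|\le1$, and therefore

$$d(x,S)\le\|x-T(x)\|+d(T(x),S)\le\big(\gamma\|B^{-1}\|+\kappa\big)\|\nabla f_\gamma(x)\|^p.$$

Thus Theorem 3.3 applies. ■

For the Lasso problem with a positive penalty parameter, $f$ is coercive and $\partial f$ is a polyhedral multifunction. Such mappings are metrically subregular at every point of their graphs [17]. Corollary 5.1 therefore applies with $p=1$ and any $\theta\in[0,2)$, whether or not the solution is unique. We do not claim that the rates are sharp for this special class.

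## 6 Conclusion

We have determined the worst-case exponents of the objective gap and of the distance to the solution in both settings of [14]. For locally convex objectives, the analysis extends to nonisolated solutions, where subregularity of order $p$ guarantees convergence of the iterates exactly when $\theta<2p$. The lower bounds concern Algorithm 1 with the stated regularization rules, and not adaptive methods such as that of [2].

Two questions remain open. In the locally convex case with $p<1$, our bound on $\min_{j\le k}\|g^j\|$ is exact, but we do not know whether the bound on the last gradient $\|g^k\|$ is. We also have not determined the smallest dimension in which Theorem 4.4 holds.
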